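# A short proof of the oracle property of penalized GEE for longitudinal ordinal data with a diverging number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Chen and Yin (AIMS Mathematics, 2022) states that the SCAD-penalized generalized estimating equations (GEE) of the longitudinal cumulative logit model have an approximate solution with the oracle property. We give a short, self-contained proof. One contraction yields the existence, rate and linear expansion of the oracle estimator, and one Lipschitz bound controls all the remaining equations. We assume fixed numbers of visits and categories, bounded covariates, nondegenerate probabilities, correlations and active design, and nonzero coefficients that dominate the tuning parameter $\zeta_n$. With $s_n$ nonzero coefficients among $p_n$, we also require $s_n^3=o(n)$, $(s_n+\log p_n)(\log n)^2=o(n\zeta_n^2)$, and an inverse working correlation within $o_p(s_n^{-1/2})$ of a nonrandom limit. These assumptions follow from the original ones, once a misprint in the signal condition is corrected.

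**Keywords:** longitudinal ordinal data; penalized generalized estimating equations; oracle property; contraction mapping; asymptotic normality

**Mathematics Subject Classification:** 62E20, 62F12, 62J12

## 1. Introduction

Many follow-up studies record an ordered outcome, such as a disease grade, at several visits, together with many candidate predictors of which few matter. The GEE of Liang and Zeger [1] fit such data without a joint likelihood, and the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li [2] turns them into a selection procedure. The basic guarantee for this procedure is the oracle property: some solution behaves asymptotically as though the relevant predictors had been known.

Several authors have developed the theory behind this guarantee. Johnson et al. [3] studied penalized estimating functions in fixed dimension. Wang [4] treated unpenalized binary GEE in growing dimension, using five preparatory lemmas, a sign condition on a sphere for existence, and a further expansion for normality. Wang et al. [5] obtained the oracle property of penalized GEE, and Chen and Yin [6] extended it to ordinal responses. The proof in [6] takes the existence, rate and normality of the oracle estimator from a separate paper [7]. It then expands each inactive equation to second order, splits the gradient into four terms and bounds moments of the Hessian. Gauss and Nagler [8] developed a general theory of estimating equations of growing dimension, with normality based on entropy inequalities. Zhou and Zhang [9] constructed sparse approximate solutions for a componentwise link and a prespecified working covariance, and handled estimated weights by cross-fitting.

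Our aim is to prove the whole of Theorem 1 of [6], including the part taken from [7], by an elementary argument with two steps. First, the Fisher scoring map of the true submodel is a contraction on a ball of radius $n^{-1/4}$. The bound on its derivative gives existence, the rate and the linear expansion together. Second, every coordinate of the estimating function is Lipschitz in the active coefficients, with a constant free of the dimension. Estimation therefore moves all inactive equations by only $O_p(\sqrt{s_n/n})$, and they need no expansion. No derivative of the GEE weights has to be computed, and two of the growth conditions in [6] become unnecessary.

The ingredients have precedents. Checking the penalized equations at the oracle estimator is the strategy of [5,6]. Fixed point arguments for estimating equations appear in Yuan and Jennrich [10] and Jacod and Sørensen [11], and Kuchibhotla [12] uses them to obtain linear expansions as well. Our treatment of the estimated correlation follows the idea of [4, Lemma 3.1]. A uniform bound on the change in the inactive equations, of the larger order $s_n/\sqrt n$, is used in [9]. Our contribution is the reduction of the ordinal theorem to two short lemmas, which rely on no earlier GEE theory.

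Section 2 describes the model. Section 3 states the theorem and shows that it contains that of [6]. Section 4 gives the proof. The estimator is unchanged, so we refer to [6, Section 5] for simulations.

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute coordinate. Dots denote derivatives with respect to a vector argument. The letter $C$ denotes positive constants, independent of $n$ and of all indices, that may differ between occurrences.

## 2. Preliminaries

### 2.1. Generalized estimating equations for longitudinal ordinal data

There are $n$ independent subjects. Subject $i$ has responses $Y_{ij}\in\{1,\dots,q+1\}$ and covariate vectors $x_{ij}$ at visits $j=1,\dots,m$. The numbers $q$ and $m$ are fixed, and the covariates are treated as nonrandom. For $r=1,\dots,q$, put
$$y_{ijr}=I(Y_{ij}=r),\qquad \pi_{ijr}=P(Y_{ij}=r),\qquad \eta_{ijr}=P(Y_{ij}\le r).$$
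The cumulative logit model is
$$\operatorname{logit}(\eta_{ijr})=\gamma_{ijr}=\phi_r+x_{ij}^T\delta. \tag{2.1}$$

Stack $y_{ijr},\pi_{ijr},\eta_{ijr},\gamma_{ijr}$ over $(j,r)$ into vectors $Y_i,\pi_i,\eta_i,\gamma_i$ of the fixed length $d=qm$. Then $\gamma_i=X_i\beta_n$, where $\beta_n=(\phi_1,\dots,\phi_q,\delta^T)^T\in\mathbb R^{p_n}$ and $X_i$ is the $d\times p_n$ design matrix. Let
$$H_i=\partial\pi_i^T/\partial\gamma_i,\qquad A_i=\operatorname{diag}\{\pi_{ijr}(1-\pi_{ijr})\}.$$
Given an invertible $d\times d$ working correlation matrix $\hat R$, which may depend on the data, the estimating function is
$$S_n(\beta_n)=n^{-1}\sum_{i=1}^nX_i^TH_iA_i^{-1/2}\hat R^{-1}A_i^{-1/2}(Y_i-\pi_i), \tag{2.2}$$
with $H_i,A_i,\pi_i$ evaluated at $\beta_n$.

### 2.2. Penalized generalized estimating equations

The penalized estimating function has coordinates
$$U_{nj}(\beta_n)=S_{nj}(\beta_n)-q_{\zeta_n}(|\beta_{nj}|)\operatorname{sign}(\beta_{nj}), \tag{2.3}$$
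where $\operatorname{sign}(0)=0$ and, for $\zeta>0$ and a fixed $a>2$,
$$q_\zeta(\theta)=\zeta I(\theta\le\zeta)+\frac{(a\zeta-\theta)_+}{a-1}I(\theta>\zeta).$$
The proof uses only one property of this penalty:
$$U_{nj}(\beta_n)=S_{nj}(\beta_n)\quad\text{if }\beta_{nj}=0\text{ or }|\beta_{nj}|\ge a\zeta_n. \tag{2.4}$$
As in [5,6], we look for an approximate solution of $U_n=0$, in the sense of (3.1) and (3.2) below.

## 3. Asymptotic theory for high-dimensional penalized GEE

Order the coordinates so that the true parameter is $\beta_{n0}=(\beta_{n10}^T,0^T)^T$, where $\beta_{n10}$ consists of the $s_n\ge1$ nonzero coefficients. Let $Z_i$ be the first $s_n$ columns of $X_i$, and let $R_{0i}$ be the true correlation matrix of $Y_i$. We assume the following, uniformly in $n$ and in all indices.

**(A1)** The entries of $X_i$ are bounded.

**(A2)** There are constants $b_1,b_2$ with $0<b_1\le\pi_{ijr}(\beta_{n0})\le b_2<1$.

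**(A3)** The eigenvalues of $R_{0i}$ and of a nonrandom positive definite matrix $\bar R$ are bounded away from $0$ and $\infty$, and $\|\hat R^{-1}-\bar R^{-1}\|=o_p(s_n^{-1/2})$.

**(A4)** The eigenvalues of $n^{-1}\sum_iZ_i^TZ_i$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**(A5)** $\min_{j\le s_n}|\beta_{n0j}|/\zeta_n\to\infty$, $\;s_n^3=o(n)$, and $(s_n+\log p_n)(\log n)^2=o(n\zeta_n^2)$.

**Theorem 1.** Under (A1)–(A5), there is an estimator $\hat\beta_n=(\hat\beta_{n1}^T,\hat\beta_{n2}^T)^T$ with the following properties.

(1) It solves the penalized GEE approximately:
$$P\big(U_{nj}(\hat\beta_n)=0,\ j=1,\dots,s_n\big)\to1, \tag{3.1}$$
$$P\Big(|U_{nj}(\hat\beta_n)|\le\frac{\zeta_n}{\log n},\ j=s_n+1,\dots,p_n\Big)\to1. \tag{3.2}$$

(2) $P(\hat\beta_{n2}=0)\to1$.

(3) For every sequence of nonrandom unit vectors $\alpha_n\in\mathbb R^{s_n}$,
$$\alpha_n^T\bar M_{n1}^{-1/2}\bar H_{n1}(\hat\beta_{n1}-\beta_{n10})\xrightarrow{d}N(0,1).$$
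Here, with $K_i=A_i^{-1/2}(\beta_{n0})H_i^T(\beta_{n0})$,
$$\bar H_{n1}=\sum_{i=1}^nZ_i^TK_i^T\bar R^{-1}K_iZ_i,\qquad \bar M_{n1}=\sum_{i=1}^nZ_i^TK_i^T\bar R^{-1}R_{0i}\bar R^{-1}K_iZ_i.$$

The next three remarks compare this statement with [6]. The proof does not use them.

**Remark 1.** We have corrected three misprints in [6].

- In (3), the vector printed as $\beta_n-\beta_{n0}$ must be the $s_n$-vector $\hat\beta_{n1}-\beta_{n10}$.
- The last factor $H_i$ in $\bar M_{n1}$ needs a transpose, as in $\bar H_{n1}$.
- Condition (C6) prints $\min_{j\le s_n}|\beta_{n0j}|/\zeta_n\to0$, whereas the proof there uses the limit $\infty$.

The last correction is necessary. Take an intercept-only model with $q=m=1$, $\hat R=1$, $\beta_{n0}=n^{-1/3}$ and $\zeta_n=n^{-1/4}$. Property (3) forces $\hat\beta_n-\beta_{n0}=O_p(n^{-1/2})$, so $P(0<\hat\beta_n<\zeta_n)\to1$. Then $U_n(\hat\beta_n)=O_p(n^{-1/2})-n^{-1/4}$, which contradicts (3.1).

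**Remark 2.** With this correction, conditions (C1)–(C6) of [6] imply (A1)–(A5), so Theorem 1 contains the original theorem. Condition (C1) gives (A1), whether its bound on the design is read in Frobenius norm or entrywise. Conditions (C2) and (C6) contain (A2) and (A5). Condition (C5) bounds the eigenvalues of the full matrix $n^{-1}\sum_iX_i^TX_i$, which gives (A4). Condition (C4) is (A3) with a common $R_{0i}=R_0$ and with the rate $O_p(\sqrt{p_n/n})$. It thus remains to check that $s_np_n=o(n)$.

Condition (C3) bounds $\|\partial\pi_{ij}/\partial\gamma_{ij}^T\|$ away from zero on a ball $\|\beta_n-\beta_{n0}\|\le\Delta\sqrt{p_n/n}$, where $\pi_{ij}$ and $\gamma_{ij}$ are the blocks for visit $j$. This norm is at most $C\max_re^{-|\gamma_{ijr}|}$, so $\min_r|\gamma_{ijr}|\le C$ throughout the ball. By moving $\delta$ along $x_{ij}$, we can add to $\gamma_{ij1},\dots,\gamma_{ijq}$ any common shift of size at most $\Delta\sqrt{p_n/n}\,\|x_{ij}\|$. All these shifts must lie in $q$ intervals of bounded length, so $\|x_{ij}\|^2\le Cn/p_n$. Taking the trace in (C5) gives $p_n\le C(1+n/p_n)$. Hence $p_n=O(\sqrt n)$ and $s_np_n=o(n^{5/6})$, as required.

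**Remark 3.** Theorem 1 does not need (C3). Nor does it need the conditions $s_n^2(\log n)^4=o(n\zeta_n^2)$ and $p_ns_n^4(\log n)^6=o(n^2\zeta_n^2)$ of (C6). In particular, (A1)–(A5) allow $p_n$ to be much larger than $n$. Condition (A3) also covers the rate $O_p(\sqrt{s_n/n})$, which is the one used in the proof in [6].

## 4. Proof of main results

Besides Banach's fixed point theorem, we use two classical facts about independent centered random variables $V_1,\dots,V_n$ with $|V_i|\le b$.

- Hoeffding's inequality [13]: $P(|n^{-1}\sum_iV_i|>x)\le2\exp\{-nx^2/(2b^2)\}$ for $x>0$.
- Lindeberg's theorem: if the variables form a triangular array with $\sum_i\operatorname{Var}(V_i)=1$ and $b=b_n\to0$, then $\sum_iV_i\xrightarrow{d}N(0,1)$.

Assume (A1)–(A5), and let $n$ be large. Write $s=s_n$, $\hat W=\hat R^{-1}$ and $\bar W=\bar R^{-1}$. By (A3), $\|\hat W\|=O_p(1)$.

The quantities $H_i,A_i,\pi_i$ depend on $\beta_n$ only through $\gamma_i\in\mathbb R^d$. For $t\in\mathbb R^d$ and any $d\times d$ matrix $W$, define
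$$\psi_i(t,W)=H_iA_i^{-1/2}WA_i^{-1/2}(Y_i-\pi_i)\quad\text{evaluated at }\gamma_i=X_i\beta_{n0}+t.$$
This function is linear in $W$, and for $u\in\mathbb R^s$,
$$S_n\big(\beta_{n0}+(u^T,0^T)^T\big)=n^{-1}\sum_{i=1}^nX_i^T\psi_i(Z_iu,\hat W). \tag{4.1}$$
Let $F(u)$ be the vector of the first $s$ coordinates of (4.1).

Each derivative of the logistic function is bounded. By (A2), there is therefore a constant $\tau>0$ such that all $\pi_{ijr}$ stay in $[b_1/2,(1+b_2)/2]$ when $\|t\|\le\tau$. On this set, $H_i$, $A_i^{-1/2}$ and $Y_i-\pi_i$ are bounded, as are their first two derivatives in $t$. Hence
$$\|\psi_i(t,W)\|+\|\dot\psi_i(t,W)\|+\|\ddot\psi_i(t,W)\|\le C\|W\|\qquad(\|t\|\le\tau). \tag{4.2}$$
From (A1), (A4) and the Cauchy–Schwarz inequality we also have, for any $d\times d$ matrices $B_i$,
$$\|Z_i\|\le C\sqrt s,\qquad \Big\|n^{-1}\sum_{i=1}^nZ_i^TB_iZ_i\Big\|_{op}\le c_2\max_i\|B_i\|. \tag{4.3}$$
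Finally, put
$$\xi=n^{-1}\sum_{i=1}^nZ_i^T\psi_i(0,\bar W),\qquad G=n^{-1}\bar H_{n1},\qquad M=n^{-1}\bar M_{n1}=n\operatorname{Cov}(\xi).$$

The first lemma concerns only quantities evaluated at the true parameter.

**Lemma 1.** The eigenvalues of $G$ and $M$ lie in $[1/C,C]$. Moreover,
$$\|\xi\|=O_p(\sqrt{s/n}),\qquad \|F(0)-\xi\|=o_p(n^{-1/2}), \tag{4.4}$$
$$\|S_n(\beta_{n0})\|_\infty=O_p\big(\sqrt{\log(2p_n)/n}\big), \tag{4.5}$$
$$\|\dot F(0)+G\|_{op}=o_p(s^{-1/2}). \tag{4.6}$$

*Proof.* We have $\eta_i=L\pi_i$ for a fixed matrix $L$ that forms partial sums within each visit. Differentiation gives $LH_i^T=\operatorname{diag}\{\eta_{ijr}(1-\eta_{ijr})\}$. At $\beta_{n0}$, (A2) and (A3) give
$$\eta_{ijr}(1-\eta_{ijr})=\operatorname{Var}(y_{ij1}+\dots+y_{ijr})\ge\lambda_{\min}\big(A_i^{1/2}R_{0i}A_i^{1/2}\big)\ge1/C.$$
Thus the singular values of $K_i$ lie in $[1/C,C]$. The claim about $G$ and $M$ follows from (A3) and (A4).

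Next let $\Psi(W)=n^{-1}\sum_iX_i^T\psi_i(0,W)$, and let $\Psi_1(W)$ be its first $s$ coordinates. Suppose first that $W$ has one entry equal to $1$ and all others $0$. By (A1) and (4.2), each coordinate of $\Psi(W)$ is an average of independent, centered, uniformly bounded variables. Summing variances, and using Hoeffding's inequality with a union bound, we get
$$E\|\Psi_1(W)\|^2\le Cs/n,\qquad P(\|\Psi(W)\|_\infty>x)\le2p_ne^{-nx^2/C}.$$
There are only $d^2$ such matrices, and $\Psi$ is linear. So for every $W$, even one that depends on the data,
$$\|\Psi_1(W)\|\le\|W\|\,O_p(\sqrt{s/n}),\qquad \|\Psi(W)\|_\infty\le\|W\|\,O_p\big(\sqrt{\log(2p_n)/n}\big).$$
The choices $W=\bar W$ and $W=\hat W-\bar W$ give (4.4), and $W=\hat W$ gives (4.5).

For (4.6), let $J=n^{-1}\sum_iZ_i^T\dot\psi_i(0,\bar W)Z_i$. By linearity, (4.2) and (4.3),
$$\|\dot F(0)-J\|_{op}\le C\|\hat W-\bar W\|=o_p(s^{-1/2}).$$
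In the product rule for $\dot\psi_i(0,\bar W)$, the terms that keep the factor $Y_i-\pi_i$ have mean zero. The remaining term is $-K_i^T\bar WK_i$, so $EJ=-G$. Each of the $s^2$ entries of $J$ is an average of independent, uniformly bounded variables. Therefore $\|J+G\|=O_p(s/\sqrt n)$, which is $o_p(s^{-1/2})$ because $s^3=o(n)$. □

**Lemma 2.** There is a random vector $\hat u$ with $\|\hat u\|\le n^{-1/4}$ such that
$$P\big(F(\hat u)=0\big)\to1,\qquad \|\hat u\|=O_p(\sqrt{s/n}),\qquad \|G\hat u-\xi\|=o_p(n^{-1/2}).$$

*Proof.* Consider $T(u)=u+G^{-1}F(u)$ on the ball $D=\{u:\|u\|\le n^{-1/4}\}$. Since $\sqrt s\,n^{-1/4}\to0$, we have $\|Z_iu\|\le C\sqrt s\,\|u\|\le\tau$ on $D$. Thus (4.2) and (4.3) give
$$\|\dot F(u)-\dot F(0)\|_{op}\le c_2\max_i\|\dot\psi_i(Z_iu,\hat W)-\dot\psi_i(0,\hat W)\|\le C\|\hat W\|\sqrt s\,\|u\|.$$
As $\dot T=G^{-1}(G+\dot F)$, it follows that
$$\|\dot T(u)\|_{op}\le C\|\dot F(0)+G\|_{op}+C\|\hat W\|\sqrt s\,\|u\|\qquad(u\in D). \tag{4.7}$$
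By Lemma 1, the right side is $o_p(1)$ uniformly on $D$, and $\|T(0)\|=O_p(\sqrt{s/n})=o_p(n^{-1/4})$.

Consequently, on an event of probability tending to one, $T$ is $\frac12$-Lipschitz on $D$ and $\|T(0)\|\le\frac12n^{-1/4}$. On that event $T$ maps $D$ into itself. Let $\hat u=\lim_kT^k(0)$ be its fixed point, and set $\hat u=0$ off the event.

On the event, $F(\hat u)=0$ and $\|\hat u\|\le\|T(0)\|+\frac12\|\hat u\|$. Hence $\|\hat u\|=O_p(\sqrt{s/n})$. Applying (4.7) again, now on the segment from $0$ to $\hat u$, gives
$$\|\hat u-G^{-1}F(0)\|=\|T(\hat u)-T(0)\|\le\big\{o_p(s^{-1/2})+O_p(s/\sqrt n)\big\}\|\hat u\|=o_p(n^{-1/2}).$$
Multiplying by $G$ and using (4.4) completes the proof. □

**Proof of Theorem 1.** Set $\hat\beta_n=\beta_{n0}+(\hat u^T,0^T)^T$. Since $\|Z_i\hat u\|\le\tau$, the fitted probabilities are positive, so the fitted intercepts are correctly ordered. Property (2) holds by construction.

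*Proof of (3.1).* By Lemma 2 and (A5), $\|\hat u\|=o_p(\zeta_n)$, so $\min_{j\le s}|\hat\beta_{nj}|\ge a\zeta_n$ with probability tending to one. By (2.4), the first $s$ coordinates of $U_n(\hat\beta_n)$ then equal $F(\hat u)$, which vanishes with probability tending to one.

*Proof of (3.2).* Each column of $X_i$ has bounded norm. Hence (4.1), (4.2), the Cauchy–Schwarz inequality and (A4) give
$$\|S_n(\hat\beta_n)-S_n(\beta_{n0})\|_\infty\le C\|\hat W\|\,n^{-1}\sum_{i=1}^n\|Z_i\hat u\|\le C\|\hat W\|\,\|\hat u\|=O_p(\sqrt{s/n}).$$
Together with (4.5) and (A5), this yields
$$\|S_n(\hat\beta_n)\|_\infty=O_p\Big(\sqrt{(s+\log p_n)/n}\Big)=o_p(\zeta_n/\log n).$$
For $j>s$ we have $U_{nj}(\hat\beta_n)=S_{nj}(\hat\beta_n)$ by (2.4), and (3.2) follows.

*Proof of (3).* The vectors $v_n=M^{-1/2}\alpha_n$ are bounded by Lemma 1. By Lemma 2,
$$\alpha_n^T\bar M_{n1}^{-1/2}\bar H_{n1}\hat u=\sqrt n\,v_n^TG\hat u=\sum_{i=1}^nn^{-1/2}v_n^TZ_i^T\psi_i(0,\bar W)+o_p(1).$$
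The summands are independent and centered, and their variances add up to $v_n^TMv_n=1$. By (4.2) and (4.3), each is at most $C\sqrt{s/n}\to0$ in absolute value. Lindeberg's theorem gives (3). □
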